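\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sg}{sg}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf Sturm's Theorem at Many Points and Gap-free Real Root-finding in Nearly Linear Arithmetic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fast approximation of the complex roots of a polynomial of degree $n$ does not tell which of them are real, unless the nonreal roots keep a known distance from the real axis. Sturm's theorem needs no such gap, but applying it to $n$ intervals one by one takes quadratic time. We count the real roots in each of $n$ intervals, over any ordered field, in $n^{1+o(1)}$ operations deterministically and in $n\log^{O(1)}n$ operations by a Monte Carlo algorithm. By combining our technique with Pan's complex root-finder, we deterministically approximate within $2^{-b}$ all roots in $(-1,1]$ of any real polynomial, and no other roots, in $O(n\log^3n\,(\log^2n+\log b))$ operations. We also determine the exact order of the real roots of polynomials of total degree $n$, in $n^2\log^{O(1)}n$ operations over any ordered field and in $O(n^{1.69})$ operations if square roots are allowed. The best earlier bound that we know for this task is cubic. All our bounds count exact operations at unit cost and are independent of the coefficients.
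\end{abstract}

\section{Introduction}

Consider a polynomial
\begin{equation}\label{eqpoly}
p(x)=\sum_{i=0}^np_ix^i=p_n\prod_{j=1}^n(x-x_j),\qquad p_n\ne0,
\end{equation}
whose coefficients are real or, more generally, lie in an ordered field. We study how many arithmetic operations and comparisons are needed to count, approximate and order its real roots when nothing is assumed about the position of the other roots.

If all roots are real, then they can be approximated in nearly linear time \cite{BT90}, \cite{BP98}. Pan \cite{P14} reduces the general case to this one by means of a variant of the matrix sign iteration (see also \cite{PZ15}). He estimates the cost as $O((b+\tau)n\log n)$, where $2^{-b}$ is the error tolerance and $2^{-\tau}$ is the gap between the nonreal roots and the real axis, and he identifies nearly real roots as the hard case. The complex root-finder of \cite{P02} depends on $\tau$ only logarithmically. No accuracy fixed in advance suffices, however. If $f$ has $n/2$ distinct real roots and degree $n/2$, then for small $\epsilon>0$ the roots of $f^2-\epsilon$ and $f^2+\epsilon$ are as close as we please, and yet all of the former and none of the latter are real.

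Sturm's theorem settles such questions exactly. After preprocessing in nearly linear time, it counts the roots in one interval in $O(n)$ operations \cite{SS83}, \cite{LR01}. In the above example there are $n/2$ intervals to examine, and the resulting quadratic bound is the best gap-free bound that we know. Fast multipoint evaluation does not apply directly, because a Sturm sequence can have total degree of order $n^2$. We obtain three results.

\begin{enumerate}
\item {\em Counting} (Theorems \ref{thdet} and \ref{thrand}). Over any ordered field we count the real roots of $p$ in each of $n$ given intervals by using $n2^{O(\sqrt{\log n})}$ operations. A Monte Carlo algorithm uses $\tilde O(n)$ operations, which is optimal up to polylogarithmic factors. At the same cost we can split every count according to the sign of a second polynomial of degree at most $n$.

\item {\em Root-finding} (Theorem \ref{throots}). For any real $p$ we approximate within $2^{-b}$ precisely its roots in $(-1,1]$ and find their multiplicities. The algorithm is deterministic, calls the root-finder of \cite{P02}, and uses $O(n\log^3n\,(\log^2n+\log b))$ operations. This is only $O(\log n)$ times the bound of \cite{P02} for the complex roots.

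\item {\em Ordering} (Theorem \ref{thtable}). Given polynomials of total degree $n$, we deterministically find the order of all their real roots, including all coincidences. This takes $\tilde O(n^2)$ operations over any ordered field, and $O(n^{1.69})$ operations if we may extract square roots of positive elements. For two polynomials the best earlier bound that we know is $\tilde O(n^3)$. It comes from Thom encodings \cite{CR88} and sign determination \cite{BKR86}, \cite{Pe11}.
\end{enumerate}

All three results rest on Theorem \ref{thtree}, which expresses the root counting function of $p$ through the signs of polynomials of total degree $O(n\log n)$. These signs change only $O(n\log n)$ times along the whole line, and so we search for their changes instead of computing all their values. For the third result we also devise a sign iteration in the Frobenius algebra, the setting of \cite{P14}, whose number of steps does not depend on the magnitudes of the eigenvalues.

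Several ingredients are known. The tridiagonal form of Sturm's theorem is due to Sylvester (see \cite{GR16}). Trees of tridiagonal determinants appear in \cite{BT90} and \cite{BP98}, where all roots are real and interlace. With nonreal roots there is no interlacing, and Section \ref{scount} supplies substitutes for it. Grigoriev \cite{G00} used products of polynomials to compress their sign vectors. Our sign iteration employs Ostrowski's analysis of the Newton polygon \cite{O40} and scaling of the kind studied in \cite{BX08} and \cite{H08}.

Our estimates concern exact arithmetic. We claim neither numerical stability nor new bounds on the Boolean complexity, for which see \cite{SM16} and \cite{M21}. For integer coefficients of polynomial length, $\tau$ is polynomial in $n$, and \cite{P02} already gives a nearly linear arithmetic bound for root-finding. Our bounds also cover arbitrary real coefficients and, for counting and ordering, the fields with infinitesimals used in real algebraic geometry \cite{BPR06}.

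Throughout, $K$ is an ordered field containing the input, $R$ is its real closure, and ``real root'' means ``root in $R$''. A {\em flop} is an arithmetic operation or a comparison in $K$, or a standard operation with an index of logarithmic length. Logarithms are binary, and $\tilde O$ hides polylogarithmic factors. In the main theorems we assume that $n\ge2$. We write $\sign(c)\in\{-1,0,1\}$ and
$$E(n)=n\log^2(2n)\log\log(4n).$$

\section{Auxiliary Results on Computations with Polynomials}

\subsection{Fast Arithmetic and Sign Determination}

\begin{theorem}\label{thfast} ({\em Fast Polynomial Arithmetic}, see \cite{GG13}.)
For polynomials of degree at most $n$ over $K$, each of the following tasks takes $O(E(n))$ flops: multiplication, division with remainder, shifting the variable, evaluation at $n$ points, square-free factorization, and computing the gcd, the B\'ezout cofactors and all quotients of the Euclidean algorithm. The same bound covers multiplying nonconstant polynomials of total degree $n$ and adding proper fractions whose denominators have total degree $n$.
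\end{theorem}

Let $C_p$ be the companion matrix of $p$. It generates the Frobenius algebra, which we identify with $K[x]/(p)$. An element $h$ of this algebra has the characteristic polynomial
$$\chi_h(y)=\det(yI-h(C_p))=\prod_{j=1}^n(y-h(x_j)).$$
Call a constant $\kappa>1$ {\em admissible} if $O(n^\kappa)$ flops suffice to compute $\chi_h$ and $f(h)\bmod p$ deterministically, for all $p$ of degree $n$ and all $f$ and $h$ of smaller degree.

\begin{theorem}\label{thcomp} ({\em Composition and Characteristic Polynomials}.)
The exponent $\kappa=1.688$ is admissible.
\end{theorem}

Indeed, suppose that matrices can be multiplied in $O(n^\omega)$ flops, $\omega>2$. Then $O(n^{(\omega+1)/2})$ flops suffice for the composition \cite{BK78} and for the traces of $h,\dots,h^n$ \cite{S94}. The traces yield $\chi_h$ in $O(E(n))$ flops \cite{BFSS06}, and we can take $\omega=2.376$ \cite{CW90}.

\begin{theorem}\label{thbkr} ({\em Sign Determination}, \cite{BKR86}, \cite{Pe11}.)
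Given $p$ of (\ref{eqpoly}) and polynomials $h_1,\dots,h_s$ of degree at most $n$, one can compute in $\tilde O(sn^2)$ flops the set of the vectors $(\sign h_i(\xi))_{i=1}^s$, where $\xi$ ranges over the real roots of $p$.
\end{theorem}

The output is an unordered set. It does not say which vector belongs to the $j$th smallest root.

\subsection{One-sided Signs}

For a nonzero $f\in K(x)$ and $a\in R$, let $\sg_a(f)=\pm1$ be the sign that $f$ takes immediately to the right of $a$. The leading terms similarly define $\sg_{\pm\infty}(f)$. Each map $\sg_a$ is multiplicative and defines an ordering of the field $K(x)$. If $f$ is a polynomial, $a<a'$ and $\sg_a(f)\ne\sg_{a'}(f)$, then $f$ has a root in $(a,a']$.

\begin{lemma}\label{lesg}
Given a nonzero polynomial $f$ of degree at most $d$, we can compute in $O(E(d))$ flops a polynomial $f_*$ of degree at most $d$ such that, for all $a\in R$, $\sg_a(f)$ is the sign of the first nonzero number among $f_*(a)$ and $f_*'(a)$. Hence $O(E(d+m))$ flops yield $\sg_a(f)$ at $m$ given points $a\in K$.
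\end{lemma}

\begin{proof}
Let $f=c\prod_\mu f_\mu^\mu$ be the square-free factorization, and put $f_*=c\prod_{\mu\ {\rm odd}}f_\mu$. Then $f/f_*$ is a square, and all roots of $f_*$ are simple.
\end{proof}

\subsection{Candidates for the Real Roots}\label{scand}

In this subsection and in Section \ref{sfind} we let $K=\mathbb R$ and count operations as in \cite{P02}. Outside the calls to the following algorithm we use only flops.

\begin{theorem}\label{thpan} ({\em Complex Root-finding}, \cite{P02}.)
Let $b\ge2$, and let all roots of a polynomial of degree $d$ lie in the closed unit disc. Then one can approximate all of them within $2^{-b}$ by using $O(P(d,b))$ arithmetic operations, where
$$P(d,b)=d\log^2(2d)\,(\log^2(2d)+\log b).$$
\end{theorem}

\begin{lemma}\label{lecand}
Given any $w\in\mathbb R[x]$ of degree $d\ge1$ and $\delta=2^{-b}$, $b\ge2$, we can compute in $O(P(d,b))$ operations at most $d$ real numbers, called {\em candidates}, such that every root of $w$ in $[-1,1]$ lies within $\delta$ of a candidate.
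\end{lemma}

\begin{proof}
Choose $c\in\{2,\dots,d+2\}$ maximizing $|w(c)|$, and write $H=(d+1)^{d+1}$ and $\eta=1/(2H)$. For $|z-c|\le1$, Lagrange interpolation gives $|w(z)|\le H|w(c)|$, and then the Schwarz lemma gives $|w(z)-w(c)|\le2H|w(c)||z-c|$. So every root $z$ of $w$ satisfies $|z-c|\ge\eta$. Thus the roots $y=\eta/(z-c)$ of $y^dw(c+\eta/y)$ lie in the unit disc.

Approximate them within $\epsilon=\delta\eta/(2(d+3)^2)$, and output the real parts of $c+\eta/\tilde y$ for all nonzero approximations $\tilde y$. If $z\in[-1,1]$, then $|y|\ge\eta/(d+3)\ge2\epsilon$, whence $|\eta/\tilde y-\eta/y|\le2\eta\epsilon/|y|^2\le\delta$. The cost bound holds because $\log(1/\epsilon)=O(b+d\log(2d))$.
\end{proof}

\section{Root Counting As the Computation of a Signature}

\subsection{Sturm's Theorem in Matrix Form}

Let $\phi=u/v$, where $u,v\in K[x]$ and $\deg u<\deg v\le n$. Put $f_0=v$ and $f_1=u$, and define the signed remainder sequence by
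\begin{equation}\label{eqrem}
f_{i-1}=q_if_i-f_{i+1}\quad(i=1,\dots,\ell),\qquad f_{\ell+1}=0.
\end{equation}
The quotients $q_i$ are nonconstant and have total degree at most $n$. Write
$$\sigma_\phi(a)=\sum_{i=1}^\ell\sg_a(f_{i-1}/f_i).$$
(For $u=0$ the sum is empty.) The {\em index} of $\phi$ at $c\in R$ is $\sg_c(\phi)$ if $c$ is a pole of odd order, and is $0$ otherwise.

\begin{theorem}\label{thsturm} ({\em Sturm and Sylvester}, see \cite[Section 2.2]{BPR06}.)
For $a<a'$, the sum of the indices of $\phi$ over $(a,a']$ equals $\frac12(\sigma_\phi(a')-\sigma_\phi(a))$.
\end{theorem}

This is the usual statement, applied slightly to the right of both endpoints, which may also be infinite. For $\phi=(p'q\bmod p)/p$ the index is $\sign q(c)$ at a root $c$ of $p$ and is $0$ elsewhere. In particular, $\phi=p'/p$ counts the distinct real roots.

Let $T_{i,j}$ be the symmetric tridiagonal matrix with the diagonal $q_i,\dots,q_j$ and with ones next to the diagonal. Write $D_{i,j}=\det T_{i,j}$, $D_{j+1,j}=1$ and $D_{j+2,j}=0$. Then
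$$D_{i,j}=q_iD_{i+1,j}-D_{i+2,j},\qquad \deg D_{i,j}=\deg q_i+\dots+\deg q_j.$$
So $T_{i,j}$ is nonsingular over $K(x)$, and $D_{i,j},D_{i+1,j},\dots,D_{j+1,j}$ is itself a signed remainder sequence. Let $\sigma_{i,j}(a)$ be the signature of $T_{i,j}$ with respect to the ordering $\sg_a$. Symmetric elimination from the last row upward has the pivots $D_{k,j}/D_{k+1,j}$. Since $f_{i-1}=f_\ell D_{i,\ell}$, the law of inertia gives
\begin{equation}\label{eqsig}
\sigma_{1,\ell}=\sigma_\phi,\qquad \sigma_{i,j}=\sigma_\psi\quad{\rm for}\quad\psi=D_{i+1,j}/D_{i,j}.
\end{equation}

\subsection{A Balanced Order of Elimination}\label{stree}

The signature does not depend on the order of elimination, but the degrees of the pivots do. Deleting the row and the column of $q_k$ from $T_{i,j}$ leaves the direct sum of $T_{i,k-1}$ and $T_{k+1,j}$. Its Schur complement is $D_{i,j}/(D_{i,k-1}D_{k+1,j})$, and therefore
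\begin{equation}\label{eqsplit}
\sigma_{i,j}(a)=\sigma_{i,k-1}(a)+\sigma_{k+1,j}(a)+\sg_a(D_{i,j}D_{i,k-1}D_{k+1,j}).
\end{equation}
Here an empty matrix has signature $0$.

Define the {\em tree of $\phi$} as follows. Its nodes are ranges $[i,j]$, the top node is $[1,\ell]$, and the {\em weight} of $[i,j]$ is $\deg D_{i,j}$. For a node $[i,j]$, let $k$ be the least index such that $\deg D_{i,k}>\frac12\deg D_{i,j}$. The children of the node are those of the ranges $[i,k-1]$ and $[k+1,j]$ that are nonempty. Its {\em polynomial} is $w_k=D_{i,j}D_{i,k-1}D_{k+1,j}$.

\begin{theorem}\label{thtree} ({\em A Short Substitute for the Sturm Sequence}.)
(i) The nodes at depth $h$ have weights at most $n/2^h$ and total weight at most $n$.
(ii) The polynomials $w_1,\dots,w_\ell$ are nonconstant, have degrees at most $2n$ and total degree at most $2n\log(2n)$, and satisfy
\begin{equation}\label{eqsum}
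\sigma_\phi(a)=\sum_{k=1}^\ell\sg_a(w_k)\quad{\rm for\ all}\ a\in R\cup\{\pm\infty\}.
\end{equation}
(iii) We can compute all $w_k$, as well as $D_{i,j}$ and $D_{i+1,j}$ for all nodes $[i,j]$, in $O(E(n))$ flops.
\end{theorem}

\begin{proof}
A child has at most half the weight of its parent, and the ranges at a fixed depth are disjoint. This proves (i) and shows that the tree has at most $\log(2n)$ levels. The degree of the polynomial of a node lies between its weight and twice its weight. Together with (\ref{eqsplit}), this proves (ii). For (iii), compute the quotients by Theorem \ref{thfast}. The product
$$\begin{pmatrix}q_i&-1\\1&0\end{pmatrix}\cdots\begin{pmatrix}q_j&-1\\1&0\end{pmatrix}$$
has the first column $(D_{i,j},D_{i+1,j})^T$. Compute these products from the leaves upward. With fast polynomial multiplication, a level costs $O(E(n)/\log(2n))$ flops.
\end{proof}

\section{Real Root-counters and Root-finders}\label{scount}

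Fix points $a_0<\dots<a_m$ of $K$, and call the intervals $(a_{t-1},a_t]$ {\em cells}.

\begin{definition}\label{defcount}
In the {\em counting problem} we are given these points, $p$ of (\ref{eqpoly}), and a polynomial $q$ of degree at most $n$. For every cell we must find the numbers of the distinct roots of $p$ in it at which $q$ is positive, zero and negative.
\end{definition}

By Theorem \ref{thsturm} it suffices to compute the increments of $\sigma_\phi$ over all cells for the three fractions $\phi=(p'q^e\bmod p)/p$, $e=0,1,2$. Arbitrary intervals reduce to cells by sorting the endpoints and evaluating $p$ and $q$ at them. If the cells isolate the real roots of $p$, then we obtain the sign of $q$ at every real root.

\subsection{A Deterministic Recursion}

The {\em profile} of $\phi=u/v$ consists of $\sigma_\phi(a_0)$ and the ordered list of the pairs $(t,\sigma_\phi(a_t))$ such that $\sigma_\phi(a_t)\ne\sigma_\phi(a_{t-1})$. Every such cell contains a root of $v$, and so the list has at most $\deg v$ entries. We cannot find these cells by bisection on $\sigma_\phi$, because its jumps may cancel. We bisect on the monotone function $\sigma_{v'/v}$ instead. This doubles the total size of the subproblems, and so we skip $h$ levels of the tree at each recursive step.

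\begin{algorithm}\label{algdet} Computing a profile.

\noindent{\sc Input:} a proper fraction $u/v$ with $d=\deg v\ge1$. The array $a_0,\dots,a_m$ and an integer $h\ge1$ are shared by all recursive calls.

\noindent{\sc Output:} the profile of $u/v$.

\noindent{\sc Computations:}
\begin{enumerate}
\item Build the trees of $u/v$ and $v'/v$. For every node $[i,j]$ at depth $h$ in either tree, recursively compute the profile of $D_{i+1,j}/D_{i,j}$. (By (\ref{eqsig}) and (\ref{eqsplit}), each of $\sigma_{u/v}$ and $\sigma_{v'/v}$ is now a sum of at most $2^h$ functions with known profiles and of the one-sided signs of fewer than $2^h$ polynomials of degree at most $2d$.)

\item Start with the single block of all $m$ cells. In each of $\lceil\log m\rceil$ rounds, halve every block that has more than one cell, evaluate $\sigma_{v'/v}$ at the endpoints of all blocks, and discard the blocks containing no root of $v$.

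\item Evaluate $\sigma_{u/v}$ at $a_0$ and at the endpoints of the remaining cells. Output the profile.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thdet} ({\em Deterministic Counting}.)
Over any ordered field, the counting problem can be solved deterministically in
$O\big(m+4^{\sqrt{\log n}}E(n)\log(2m)\big)$ flops.
\end{theorem}

\begin{proof}
Stage 2 keeps every cell containing a root of $v$, and so the output is correct. At most $d$ blocks survive a round. By Lemma \ref{lesg} and binary search in the profiles, we evaluate either function of Stage 1 at $O(d)$ points in $O(2^hE(d))$ flops. So a call costs $O(2^hE(d)\log(2m))$ flops, apart from its recursive calls.

By Theorem \ref{thtree}(i), the calls of generation $g$ have degrees at most $n/2^{gh}$ and total degree at most $2^gn$. In particular $g\le(\log n)/h$. Since $E(d)/d$ is increasing, all calls together cost $O(2^{h+(\log n)/h}E(n)\log(2m))$ flops. Choose $h=\lceil\sqrt{\log n}\,\rceil$. Writing down the counts takes $O(m)$ more flops.
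\end{proof}

\subsection{Acceleration by Means of Random Products}

By (\ref{eqsum}) we only need the cells across which each $w_k$ changes its one-sided sign. We test whole groups of these polynomials at once. The product of a group misses an even number of simultaneous changes, but the product of a random subset detects any nonempty set of changes with probability $1/2$.

\begin{algorithm}\label{algrand} Finding all sign changes.

\noindent{\sc Input:} nonconstant polynomials $w_1,\dots,w_\ell$ of total degree $N$, the points $a_0,\dots,a_m$, and an integer $\lambda\ge1$.

\noindent{\sc Output:} with high probability, all nonzero differences $\sg_{a_t}(w_k)-\sg_{a_{t-1}}(w_k)$ with their indices $(k,t)$.

\noindent{\sc Computations:}
\begin{enumerate}
\item Choose independent uniformly random subsets $F_1,\dots,F_\lambda$ of $\{1,\dots,\ell\}$. Form a balanced binary tree with the leaves $1,\dots,\ell$, and identify each node with its set $G$ of leaves. Compute all products $W_{G,j}=\prod_{k\in G\cap F_j}w_k$.

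\item Descend the tree. At the top node examine all cells, and at any other node examine the cells kept at its parent. Keep an examined cell at the node $G$ if some $W_{G,j}$ has different one-sided signs at its endpoints.

\item At every leaf $k$, compute and output the differences for the kept cells.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thrand} ({\em Randomized Counting}.)
Let $0<\epsilon\le1/2$. Over any ordered field, the counting problem can be solved with error probability at most $\epsilon$ in
$O\big((E(n)\log^2n+E(m))\log(n/\epsilon)\big)$ flops and coin tosses.
\end{theorem}

\begin{proof}
Write $d_G=\sum_{k\in G}\deg w_k$. Call a cell {\em active} for $G$ if some $w_k$, $k\in G$, has different one-sided signs at its endpoints. An active cell contains a root of such a $w_k$, and so at most $d_G$ cells are active for $G$. Only active cells are kept. Hence, whatever the random choices, Lemma \ref{lesg} lets us treat the children of $G$ in $O(\lambda E(d_G))$ flops. The whole algorithm costs $O(\lambda(E(N)\log(2N)+E(m)))$ flops.

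Fix a node $G$ and an active cell, and let $S\subseteq G$ be the nonempty set of the indices whose signs differ at its endpoints. The test of Stage 2 rejects the cell only if all $|S\cap F_j|$ are even, which has probability $2^{-\lambda}$. There are at most $N(2+\log N)$ such pairs of a node and a cell. If none is rejected, then the output is complete. Apply this to the polynomials of Theorem \ref{thtree} for the three fractions, with $N\le2n\log(2n)$ and a suitable $\lambda=O(\log(n/\epsilon))$.
\end{proof}

\subsection{Real Root-finding without a Gap}\label{sfind}

For root-finding we can keep the points $a_t$ apart. Then Lemma \ref{lecand} confines the sign changes of each $w_k$ to a few cells, and we need neither recursion nor randomness. A false candidate does no harm, because we compute the signs exactly.

\begin{algorithm}\label{algroots} Approximating precisely the real roots.

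\noindent{\sc Input:} a square-free $f\in\mathbb R[x]$ of degree $d\ge1$ and an integer $b\ge2$.

\noindent{\sc Output:} one approximation within $2^{-b}$ to each root of $f$ in $(-1,1]$, and nothing else.

\noindent{\sc Computations:}
\begin{enumerate}
\item Put $\delta=2^{-b-2}$ and compute the candidates $z$ of Lemma \ref{lecand} for $f$. Select $a_0=-1$. Scan in increasing order the numbers $z+2\delta$ lying in $(-1,1-\delta]$, and select each one that exceeds the last selected point by at least $\delta$. Finally select $a_m=1$.

\item Compute the polynomials $w_k$ of Theorem \ref{thtree} for $f'/f$.

\item For each $k$, compute the candidates $z$ for $w_k$ with the same $\delta$. Find by binary search the cells meeting the intervals $[z-\delta,z+\delta]$, and compute $\sg_{a_t}(w_k)-\sg_{a_{t-1}}(w_k)$ for these cells.

\item For each cell $(a_{t-1},a_t]$, let $r_t$ be half the sum of its computed differences. Output $r_t$ copies of $a_t$.
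\end{enumerate}
\end{algorithm}

\begin{theorem}\label{throots} ({\em Gap-free Real Root-finding}.)
Let $p\in\mathbb R[x]$ have degree $n$, and let $b\ge2$. In the model of Section \ref{scand}, by using
$$O\big(n\log^3n\,(\log^2n+\log b)\big)$$
operations, we can deterministically compute a list with exactly one pair $(y,\mu)$ for each distinct root $\xi\in(-1,1]$ of $p$, where $|y-\xi|\le2^{-b}$ and $\mu$ is the multiplicity of $\xi$.
\end{theorem}

\begin{proof}
Compute the square-free factorization $p=c\prod_\mu f_\mu^\mu$ and apply Algorithm \ref{algroots} to every nonconstant $f=f_\mu$. A nonzero difference for $w_k$ requires a root of $w_k$ in the cell, and so Stage 3 computes all nonzero differences. By (\ref{eqsum}) and Theorem \ref{thsturm}, $r_t$ is the exact number of roots of $f$ in the cell.

Let $\xi\in(-1,1]$ be a root of $f$, and let $z$ be a candidate with $|z-\xi|\le\delta$. If $z+2\delta\le1-\delta$, then a selected point lies in $(z+\delta,z+2\delta]\subseteq(\xi,\xi+3\delta]$. Otherwise $\xi\le1<\xi+4\delta$. In both cases the right endpoint of the cell of $\xi$ lies within $4\delta=2^{-b}$ of $\xi$.

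There are at most $d+1$ cells, each of length at least $\delta$. So an interval $[z-\delta,z+\delta]$ meets at most four of them, and Stage 3 spends $O(P(d_k,b)+d_k\log n)$ operations on a polynomial $w_k$ of degree $d_k$. Here $d_k\le2n$, and the sum of the $d_k$ over all factors $f_\mu$ is at most $2n\log(2n)$. This gives the claimed bound, which also covers the other stages.
\end{proof}

\begin{remark} (All Real Roots.)
We assume nothing about the roots outside $(-1,1]$. Given any strict upper bound $\rho$ on the moduli of the real roots, apply the theorem to $p(\rho x)$ to obtain all of them within $2^{-b}\rho$.
\end{remark}

\section{Exact Ordering of the Real Roots}

\begin{definition}
Let $f_1,\dots,f_k$ be nonconstant polynomials, and let $\xi_1<\dots<\xi_r$ be the distinct real roots of their product. Their {\em root table} lists, for every $i$, the indices $j$ such that $f_i(\xi_j)=0$, together with the multiplicities.
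\end{definition}

The table and the leading terms determine the sign of every $f_i$ at all points $\xi_j$ and between them. In particular they decide any system of equations and inequalities in these polynomials. We cannot in general obtain the table from isolating intervals. For example, let $t$ be a positive infinitesimal, and let $K$ be the closure of $\mathbb R(t)$ under square roots of positive elements. Every nonzero element of $K$ has the order of magnitude $t^e$ for a dyadic rational $e$. Hence no element of $K$ separates the real roots of $x^3-t$ and $x^3-8t$.

We first accelerate Theorem \ref{thbkr} by moving the real roots close to distinct integers, and then show how to recover their order. We say that $K$ {\em has square roots} if its positive elements have square roots in $K$ and extracting one counts as a flop.

\subsection{A Gap-free Sign Iteration in the Frobenius Algebra}

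Write $\varphi(y)=2y/(1+y^2)$. This is the reciprocal of the map $\frac12(y+1/y)$ of the matrix sign iteration. It is odd, has no real poles, and satisfies
\begin{equation}\label{eqphi}
\min(y,1/y)\le\varphi(y)\le1,\qquad 1-\varphi(y)\le(1-y)^2\qquad(y>0).
\end{equation}
The values of $h$ at the real roots of $p$ may differ in magnitude arbitrarily, and then no single scaling factor suits them all. There are at most $n$ magnitudes, however, and we can read them from $\chi_h$ and use them simultaneously.

Let $c_0+\dots+c_dy^d\in K[y]$, where $c_0c_d\ne0$ and $d\ge1$. Its {\em Newton polygon} is the upper convex hull of the points $(j,\log|c_j|)$ with $c_j\ne0$. Here the logarithm is only additive notation for the ordered multiplicative group of the positive elements of $R$. For $i<j<l$, the middle point is tested against the chord by comparing $|c_j|^{l-i}$ with $|c_i|^{l-j}|c_l|^{j-i}$. So the usual scan finds the abscissas $0=j_0<\dots<j_k=d$ of the vertices in $O(d\log(2d))$ flops. Put
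\begin{equation}\label{eqrho}
e_i=j_i-j_{i-1},\qquad\rho_i=|c_{j_{i-1}}/c_{j_i}|^{1/e_i}\in R\qquad(i=1,\dots,k).
\end{equation}

\begin{lemma}\label{lepolygon} (Cf. \cite{O40}.)
Every real root $y$ of this polynomial satisfies $\rho_i/3\le|y|\le3\rho_i$ for some $i$.
\end{lemma}

\begin{proof}
The $\rho_i$ increase. If the claim fails, then $3\rho_i<|y|<\rho_{i+1}/3$ for some $i$, where $\rho_0=0$ and $\rho_{k+1}=\infty$. By concavity, $|c_j|\le|c_{j_i}|\rho_i^{j_i-j}$ for $j<j_i$ and $|c_j|\le|c_{j_i}|\rho_{i+1}^{j_i-j}$ for $j>j_i$. Thus $|c_jy^j|\le3^{-|j-j_i|}|c_{j_i}y^{j_i}|$ for all $j$. The factors $3^{-|j-j_i|}$ with $j\ne j_i$ sum to less than $1$, and so $y$ is not a root.
\end{proof}

The numbers $\rho_i$ may lie outside $K$. Odd powers preserve signs, and this lets us get by with square roots. Below we divide by polynomials $g$ that vanish at no real root of a square-free $p$. This means multiplying by the inverse of $g$ modulo $p/\gcd(p,g)$, which exists and gives the correct values at all real roots of $p$.

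\begin{algorithm}\label{algsign} Sign iteration with simultaneous scaling.

\noindent{\sc Input:} a square-free $p$ of degree $n$, $h\in K[x]/(p)$, and an integer $t\ge2$.

\noindent{\sc Output:} $\widehat h\in K[x]/(p)$ such that $|\widehat h(\xi)-\sign h(\xi)|\le2^{-t}$ at every real root $\xi$ of $p$.

\noindent{\sc Computations:}
\begin{enumerate}
\item If $h=0$, output $0$. Otherwise compute $\chi_h$, divide it by the largest possible power of $y$, and find the Newton polygon of the quotient.

\item With the notation (\ref{eqrho}), let $o_i$ be the largest odd divisor of $e_i$. Compute $\gamma_i=\rho_i^{o_i}$ by extracting $\log(e_i/o_i)$ successive square roots. Compute the numerator and the denominator of
$$F(y)=\frac1k\sum_{i=1}^k\varphi(y^{o_i}/\gamma_i),$$
and put $Y=F(h)$.

\item For $j=\lceil\log(3n)\rceil-1,\dots,1,0$, replace $Y$ by $\varphi(2^{2^j}Y)$.

\item Replace $Y$ by $\varphi(Y)$ a total of $\lceil\log t\rceil$ times. Output $\widehat h=Y$.
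\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lesign}
Suppose that $K$ has square roots and $\kappa$ is admissible. Then Algorithm \ref{algsign} is correct and uses $O(n^\kappa+E(n)\log(nt))$ flops.
\end{lemma}

\begin{proof}
Fix a real root $\xi$ and write $y=h(\xi)$. All our maps preserve signs, and their denominators are positive on $R$. In particular $\widehat h(\xi)=0$ if $y=0$.

Let $y\ne0$. All terms of $F(y)$ have the same sign and moduli at most $1$. By Lemma \ref{lepolygon}, $3^{-n}\le|y^{o_i}/\gamma_i|\le3^n$ for some $i$. So (\ref{eqphi}) gives
$$2^{-3n}\le3^{-n}/n\le|F(y)|\le1.$$
Again by (\ref{eqphi}), if $\epsilon^2\le|z|\le1$, then $\epsilon\le|\varphi(z/\epsilon)|\le1$. Stage 3 applies this with $\epsilon=2^{-2^j}$ and ends with $1/2\le|Y(\xi)|\le1$. Each step of Stage 4 then replaces the error by at most its square.

The numerator and the denominator of $F$ have degrees at most $2\sum_io_i\le2n$. We compute them by Theorem \ref{thfast} and substitute $h$ into them by means of $O(1)$ modular compositions. The remaining work amounts to $O(\log(nt))$ operations modulo $p$ and $O(n\log(2n))$ scalar flops.
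\end{proof}

\subsection{The Unordered Sign Vectors}

\begin{lemma}\label{leunord}
Suppose that $K$ has square roots and $\kappa$ is admissible. Let $p$ be square-free of degree $n$, and let $h_1,\dots,h_s\in K[x]/(p)$ have pairwise distinct sign vectors at the real roots of $p$. Then we can deterministically compute the set of these vectors in $s^{O(1)}\tilde O(n^\kappa)$ flops.
\end{lemma}

\begin{proof}
Apply Algorithm \ref{algsign} with $t=2s$, and compute $g=\sum_i3^{i-1}\widehat h_i$ and $\chi_g$. At a real root $\xi$, the value $g(\xi)$ differs by less than $1/2$ from the integer
$$c(\xi)=\sum_{i=1}^s3^{i-1}\sign h_i(\xi).$$
This integer encodes the sign vector in the balanced ternary system. By assumption the integers $c(\xi)$ are distinct.

Start with the interval $(-3^s/2,3^s/2]$. In each of $s$ rounds, trisect all current intervals and keep those containing a root of $\chi_g$. At most $n$ are kept, and so a round is an instance of Theorem \ref{thdet} with $m=O(n)$. We end with all the intervals $(c-\frac12,c+\frac12]$, $|c|<3^s/2$, that have an integer center and contain a root of $\chi_g$. The trisections give the digits of their centers.

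Some of these intervals may be spurious, because $g$ can take real values at nonreal roots of $p$. But a conjugate pair $z,\bar z$ contributes to $\chi_g$ the factor $(y-g(z))(y-\overline{g(z)})$, whose one-sided sign is always $1$. Hence
$$\sg_a(\chi_g)=\prod_{\xi\ {\rm real}}\sg_a(y-g(\xi)).$$
Each unit interval contains at most one of the values $g(\xi)$. So its center is one of the $c(\xi)$ if and only if the one-sided signs of $\chi_g$ at its endpoints differ. We test this by Lemma \ref{lesg}.
\end{proof}

\subsection{Compression of a Family with a Known Root Table}

\begin{lemma}\label{lehash}
Let nonconstant polynomials $w_1,\dots,w_k$ of total degree $d$ be given with their root table, and put $\lambda=\lceil2\log(d+1)\rceil$. In $\tilde O(d)$ flops we can deterministically compute products $W_1,\dots,W_\lambda$ of subfamilies and a sorted dictionary of at most $d+1$ entries that maps $(\sg_a(W_j))_{j=1}^\lambda$ to $\sum_i\sg_a(w_i)$ for every $a\in R$.
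\end{lemma}

\begin{proof}
Define $\beta(a)\in\mathbb F_2^k$ by $\sg_a(w_i)=(-1)^{\beta_i(a)}$. A linear form in $\beta(a)$ encodes the one-sided sign of the product of a subfamily. So we seek a linear map into $\mathbb F_2^\lambda$ that is injective on the values of $\beta$. The leading terms give $\beta(-\infty)$, and the table tells where each coordinate changes.

First let $X\subseteq\mathbb F_2^{2\lambda}$ be an explicit set of at most $d+1$ vectors. We choose $\lambda$ linear forms in turn, each separating at least half of the pairs in $X$ that the earlier forms leave unseparated. Since $X$ has fewer than $2^\lambda$ pairs, the resulting map is injective on $X$. To choose a form, fix its coefficients $e_1,\dots,e_{2\lambda}$ in this order. Consider the unseparated pairs whose last differing coordinate is $j$. Given $e_1,\dots,e_{j-1}$, each such pair is separated for exactly one value of $e_j$, whatever the later coefficients are. Take the value that separates more of them. To count these pairs, sort $X$ into classes by the values of the earlier forms and by the coordinates after the $j$th. In each class, count the vectors $z$ with each of the four values of $(z_j,\sum_{i<j}e_iz_i)$. In all we use $|X|\lambda^{O(1)}$ flops.

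Now ascend a balanced binary tree with the leaves $1,\dots,k$. Let a node $G$ have total degree $d_G$, and let $\beta_G$ consist of the coordinates of $\beta$ in $G$. It changes at most $d_G$ times along $R$. At the node we store a linear map into $\mathbb F_2^\lambda$ that is injective on the values of $\beta_G$, and the list of the successive images with the positions of their changes. At a leaf we pad the single coordinate with zeros. At an inner node we merge the lists of the children, obtain at most $d_G+1$ vectors in $\mathbb F_2^{2\lambda}$, and compress them as above. Each level costs $\tilde O(d)$ flops.

The top node defines the products $W_j$. One sweep through the table, updating $\sum_i\sg_a(w_i)$ at each change, yields the dictionary.
\end{proof}

\subsection{Computing the Root Table}

For a square-free $p$ with the real roots $\xi_1<\dots<\xi_r$, let ${\rm Signs}(p,q)$ denote the sequence $(\sign q(\xi_j))_{j=1}^r$.

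\begin{lemma}\label{letable}
Computing the root table of a family of total degree $d$ reduces, in $\tilde O(d)$ flops, to computing sequences ${\rm Signs}(p,q)$ in which the polynomials $p$ have degrees at most $d$ and total degree at most $2d\log(2d)$.
\end{lemma}

\begin{proof}
Replace the polynomials by their nonconstant square-free factors, labeled with the multiplicities. Place these at most $d$ factors at the leaves of a balanced binary tree. At each inner node compute the lcm $p$ of its two children, which is square-free. For each child $q$, the zeros in ${\rm Signs}(p,q\bmod p)$ mark its real roots among those of $p$. Count the real roots of the top polynomial by Theorem \ref{thsturm}, and pass their indices down the tree. There are at most $\log(2d)$ levels of inner nodes, each of total degree at most $d$.
\end{proof}

By Theorem \ref{thsturm}, the rank of a real root of $p$ is given by
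\begin{equation}\label{eqrank}
j=\tfrac12\big(\sigma_{p'/p}(\xi_j)-\sigma_{p'/p}(-\infty)\big).
\end{equation}
In (\ref{eqsum}) only a few polynomials have large degrees. We tabulate the others recursively and compress them by Lemma \ref{lehash}. Then polylogarithmically many signs at a root reveal its rank.

\begin{algorithm}\label{algorder} Signs at the ordered real roots.

\noindent{\sc Input:} a square-free $p$ of degree $d\ge1$ and a polynomial $q$ of smaller degree. A number $B>2$ is shared by all recursive calls.

\noindent{\sc Output:} ${\rm Signs}(p,q)$.

\noindent{\sc Computations:}
\begin{enumerate}
\item Compute the polynomials $w_k$ of Theorem \ref{thtree} for $p'/p$. Call $w_k$ {\em large} if $\deg w_k>d/B$. Pack the others into groups of total degree at most $2d/B$, all but at most one of total degree exceeding $d/B$.

\item Compute the root table of every group by means of Lemma \ref{letable} and recursive calls. Apply Lemma \ref{lehash} to every group.

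\item Let $\mathcal W$ consist of the large polynomials and of all products from Stage 2. Reduce modulo $p$ the polynomials $f_*$ and $f_*'$ of Lemma \ref{lesg} for all $f\in\mathcal W$. Compute the set of the joint sign vectors of these polynomials and $q$ at the real roots of $p$.

\item From each vector, belonging to some root $\xi$, read off $\sg_\xi(f)$ for all $f\in\mathcal W$. Obtain $\sigma_{p'/p}(\xi)$ from (\ref{eqsum}) and the dictionaries, and the rank of $\xi$ from (\ref{eqrank}). Output the signs of $q$ in the order of the ranks.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thtable} ({\em Ordering the Real Roots}.)
The root table of a family of total degree $n$ can be computed deterministically
(i) in $\tilde O(n^2)$ flops over any ordered field, and
(ii) in $\tilde O(n^\kappa)$ flops for every admissible $\kappa$ if the field has square roots. In the latter case $O(n^{1.69})$ flops suffice.
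\end{theorem}

\begin{proof}
The recursive calls have degrees at most $2d/B<d$, and there are none if $d<B$. By induction the dictionaries are correct, and so Stage 4 finds the true ranks. Since a sign vector determines the rank, distinct real roots have distinct vectors. Therefore we can perform Stage 3 by Theorem \ref{thbkr} in case (i) and by Lemma \ref{leunord} in case (ii). Put $\theta=2$ and $\theta=\kappa$, respectively.

Write $L=\log(2n)$, and fix an integer $B=L^{O(1)}$ such that $(B/2)^{\theta-1}\ge8L^2$. Consider a call of degree $d\le n$. Its polynomials $w_k$ have total degree at most $2dL$. So it has at most $2BL$ large polynomials and at most $2BL+1$ groups, whence $|\mathcal W|=O(BL^2)$. Apart from the recursion, the call costs $L^{O(1)}d^\theta$ flops.

By Lemma \ref{letable}, the degrees $d_i$ of its recursive calls satisfy $d_i\le2d/B$ and $\sum_id_i\le4dL^2$. Consequently
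$$\sum_id_i^\theta\le4dL^2(2d/B)^{\theta-1}\le d^\theta/2.$$
Summing over the generations, we see that the call costs $L^{O(1)}d^\theta$ flops in all. One more application of Lemma \ref{letable} proves (i) and (ii). The last claim follows from Theorem \ref{thcomp}.
\end{proof}

\begin{remark} (What Remains Open.)
We do not obtain a nearly linear bound for the root table. In part (ii) the only obstacles are modular composition and the characteristic polynomial in the Frobenius algebra, and so any faster algorithms for these two tasks carry over. The square roots cannot simply be dropped from Algorithm \ref{algsign}: for $K=\mathbb R(t)$ with infinitesimal $t>0$, $p=x^2-t$ and $h=x$, its output does not exist. We do not know whether the bound of part (i) can be made subquadratic, or whether Theorem \ref{thrand} can be derandomized.
\end{remark}

\section{Consequences for Real Eigen-solving}

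The real eigenvalues of a nonsymmetric matrix are the second subject of \cite{P14}. Our results apply to them through the characteristic polynomial, with no assumption about the nonreal eigenvalues or about diagonalizability.

\begin{corollary}
(i) Let a real $n\times n$ matrix $A$ be tridiagonal, a companion matrix, or given as a diagonal matrix plus a rank-one matrix ${\bf u}{\bf v}^T$. Then we can count its distinct real eigenvalues in each of $m$ cells within the bounds of Theorems \ref{thdet} and \ref{thrand}. Within the bound of Theorem \ref{throots} we can approximate precisely its real eigenvalues, with errors at most $2^{-b}\|A\|_\infty$, and find their algebraic multiplicities.

(ii) Over any ordered field, the relative order of the real eigenvalues of two arbitrary $n\times n$ matrices can be computed at the cost of their characteristic polynomials and $\tilde O(n^2)$ further flops.
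\end{corollary}

\begin{proof}
In part (i) we compute $\det(xI-A)$ in $O(E(n))$ flops. For a companion matrix it is given. For a tridiagonal matrix it is an entry of a product of $n$ matrices of size $2\times2$ and degree $1$. In the remaining case it equals
$$\prod_i(x-d_i)\,\Big(1-\sum_i\frac{u_iv_i}{x-d_i}\Big),$$
where the $d_i$ are the entries of the diagonal summand. For the approximation, first divide a nonzero $A$ by $2\|A\|_\infty$ and replace $b$ by $b+1$. Part (ii) is Theorem \ref{thtable}(i).
\end{proof}

\begin{thebibliography}{BFSS06}

\bibitem[BPR06]{BPR06} S. Basu, R. Pollack, M.-F. Roy, {\em Algorithms in Real Algebraic Geometry}, 2nd edition, Springer, 2006.

\bibitem[BKR86]{BKR86} M. Ben-Or, D. Kozen, J. Reif, The complexity of elementary algebra and geometry, {\em J. Comput. System Sci.} 32 (1986).

\bibitem[BT90]{BT90} M. Ben-Or, P. Tiwari, Simple algorithms for approximating all roots of a polynomial with real roots, {\em J. Complexity} 6 (1990).

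\bibitem[BP98]{BP98} D. Bini, V. Y. Pan, Computing matrix eigenvalues and polynomial zeros where the output is real, {\em SIAM J. Comput.} 27 (1998).

\bibitem[BFSS06]{BFSS06} A. Bostan, P. Flajolet, B. Salvy, \'E. Schost, Fast computation of special resultants, {\em J. Symbolic Comput.} 41 (2006).

\bibitem[BK78]{BK78} R. P. Brent, H. T. Kung, Fast algorithms for manipulating formal power series, {\em J. ACM} 25 (1978).

\bibitem[BX08]{BX08} R. Byers, H. Xu, A new scaling for Newton's iteration for the polar decomposition and its backward stability, {\em SIAM J. Matrix Anal. Appl.} 30 (2008).

\bibitem[CW90]{CW90} D. Coppersmith, S. Winograd, Matrix multiplication via arithmetic progressions, {\em J. Symbolic Comput.} 9 (1990).

\bibitem[CR88]{CR88} M. Coste, M.-F. Roy, Thom's lemma, the coding of real algebraic numbers and the computation of the topology of semi-algebraic sets, {\em J. Symbolic Comput.} 5 (1988).

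\bibitem[GG13]{GG13} J. von zur Gathen, J. Gerhard, {\em Modern Computer Algebra}, 3rd edition, Cambridge University Press, 2013.

\bibitem[GR16]{GR16} \'E. Ghys, A. Ranicki, Signatures in algebra, topology and dynamics, arXiv:1512.09258.

\bibitem[G00]{G00} D. Grigoriev, Topological complexity of the range searching, {\em J. Complexity} 16 (2000).

\bibitem[H08]{H08} N. J. Higham, {\em Functions of Matrices: Theory and Computation}, SIAM, 2008.

\bibitem[LR01]{LR01} T. Lickteig, M.-F. Roy, Sylvester--Habicht sequences and fast Cauchy index computation, {\em J. Symbolic Comput.} 31 (2001).

\bibitem[M21]{M21} G. Moroz, New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems, arXiv:2106.02505.

\bibitem[O40]{O40} A. Ostrowski, Recherches sur la m\'ethode de Graeffe et les z\'eros des polynomes et des s\'eries de Laurent, {\em Acta Math.} 72 (1940).

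\bibitem[P02]{P02} V. Y. Pan, Univariate polynomials: nearly optimal algorithms for numerical factorization and root-finding, {\em J. Symbolic Comput.} 33 (2002).

\bibitem[P14]{P14} V. Y. Pan, Novel approach to real polynomial root-finding and matrix eigen-solving, arXiv preprint, April 2014.

\bibitem[PZ15]{PZ15} V. Y. Pan, L. Zhao, Real polynomial root-finding by means of matrix and polynomial iterations, arXiv:1501.05390.

\bibitem[Pe11]{Pe11} D. Perrucci, Linear solving for sign determination, {\em Theoret. Comput. Sci.} 412 (2011).

\bibitem[SM16]{SM16} M. Sagraloff, K. Mehlhorn, Computing real roots of real polynomials, {\em J. Symbolic Comput.} 73 (2016).

\bibitem[SS83]{SS83} J. T. Schwartz, M. Sharir, On the ``piano movers'' problem. II, {\em Adv. in Appl. Math.} 4 (1983).

\bibitem[S94]{S94} V. Shoup, Fast construction of irreducible polynomials over finite fields, {\em J. Symbolic Comput.} 17 (1994).

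\end{thebibliography}

\end{document}
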